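# On the dependence of the iterates of FISTA on the momentum parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chambolle and Dossal proved that the iterates of FISTA with $t_n=(n+a-1)/a$, $a>2$, converge weakly to a minimizer, and compared several values of $a$ numerically. We fix the problem, the step and the starting point, and let $a$ vary. On $a>2$, the limit is continuous in $a$ and the parameters giving strong convergence form a closed set. We show that neither statement can be improved.

Every continuous curve from a compact interval $I\subset[2,\infty)$ to $\mathbb R^d$ is the curve of limits for some convex function with Lipschitz gradient on $\mathbb R^{2d+2}$. For one such function on $\mathbb R^4$, with a unique minimizer, the error as a function of $a\in I$ approaches every positive continuous shape infinitely often. Finally, for every closed set of parameters, there is an infinite-dimensional composite problem which these parameters solve in three steps, while all the others converge only weakly.

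## Introduction

Consider, on a real Hilbert space $\mathcal H$, the problem

$$\min_{x\in\mathcal H}F(x):=f(x)+g(x),\tag{1}$$

where $f$ is convex with $L$-Lipschitz gradient, $g$ is proper, convex and l.s.c., and a minimizer exists. The FISTA algorithm of Beck and Teboulle [7] solves it with an error $w_n=O(1/n^2)$. Chambolle and Dossal [9] studied the versions given by $t_n=(n+a-1)/a$. For $a>2$ they proved that the iterates converge weakly to a minimizer, and that $\sum n(w_n+\delta_n)<\infty$, where $\delta_n$ is half the squared length of the $n$-th step.

Their paper ends with experiments for $a=2,3,4$. No choice was best on all their problems, and they advise trying several. The steps were however smaller for $a=3,4$ than for $a=2$, which they saw as a possible sign of faster convergence of the iterates.

Much is now known for a fixed $a$. For $a>2$ one has $w_n=o(1/n^2)$ [3], and no better rate is common to all problems [16]. The summability estimate is sharp for the continuous model [14]. Convergence of the iterates extends to $a=2$ [8, 10]. Bauschke and Tung [6] recently gave a problem on which no momentum rule converges strongly.

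Less is known on how different runs compare on one problem. For a quadratic under affine constraints, the convergence is strong and the limit is the projection of $x_0$ on the solution set [13, 4], so it does not depend on $a$. Planar examples show that FISTA and Forward-Backward can have different limits [13, 5]. Attia and Koren [1] proved that acceleration can amplify a perturbation of the starting point exponentially.

We determine here how the limit can depend on $a$, on compact intervals of $(2,\infty)$, and which subsets of $(2,\infty)$ can give strong convergence. We also show that no ranking of the parameters, by $w_n$ or by $\delta_n$, is valid on all problems, even up to a constant factor and after a transient. The examples are built for this purpose, for one step size and one starting point. They do not describe the imaging problems of [9].

Section 1 fixes the notation. In Section 2 we recall the results of [9] and prove continuity in $a$. Section 3 contains the main construction, and Section 4 treats strong convergence.

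## 1 Notation and definitions

With a step $\gamma\le 1/L$, the iterates depend only on $\gamma f$ and $\gamma g$. We therefore take $\gamma=1$ and $L\le1$, and set $T(x)=\operatorname{Prox}_g(x-\nabla f(x))$. For $a\ge2$ let $t_n=(n+a-1)/a$, so that $n/a\le t_n\le n$. Starting from $y_0=u_0=x_0$, FISTA reads, for $n\ge1$,

$$x_n=T(y_{n-1}),\qquad u_n=x_{n-1}+t_n(x_n-x_{n-1}),\qquad y_n=\Big(1-\frac1{t_{n+1}}\Big)x_n+\frac{u_n}{t_{n+1}}.\tag{2}$$

Equivalently, $y_n=x_n+\alpha_n(x_n-x_{n-1})$ with $\alpha_n=\frac{n-1}{n+a}$. When $g=0$,

$$u_n=u_{n-1}-t_n\nabla f(y_{n-1}),\qquad x_n=\Big(1-\frac1{t_n}\Big)x_{n-1}+\frac{u_n}{t_n}.\tag{3}$$

For $n\ge 1$ we put

$$w_n=F(x_n)-\min F,\qquad \delta_n=\tfrac12\|x_n-x_{n-1}\|^2,\qquad E_n=w_n+\delta_n,$$

and we write $x_n(a)$, $w_n(a)$, etc. when the parameter matters. For fixed $n$, all these quantities are continuous in $a$. For $w_n$, this is because $g(\operatorname{Prox}_gx)$ is the Moreau envelope of $g$ minus $\frac12\|x-\operatorname{Prox}_gx\|^2$.

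Open balls are denoted by $B(x,r)$, and the projection on a closed convex set $Q$ by $\Pi_Q$.

## 2 Some results on the dependence on the parameter

We use the following facts.

**Theorem 1** ([9, Lemma 1, Corollaries 1 and 2, Theorem 3]). *For $a\ge2$, $n\ge2$ and $z\in\operatorname{dom}F$,*

$$t_n^2w_n-(t_n^2-t_n)w_{n-1}+\tfrac12\|u_n-z\|^2-\tfrac12\|u_{n-1}-z\|^2\le t_n(F(z)-\min F),\tag{4}$$

$$E_n\le w_{n-1}+\alpha_{n-1}^2\delta_{n-1}.\tag{5}$$

*If $a>2$, then $\sum nE_n<\infty$ and $x_n$ converges weakly to a minimizer $x_\infty(a)$.*

The two inequalities are the descent lemma of [9] at $y_{n-1}$, with comparison points $(1-1/t_n)x_{n-1}+z/t_n$ and $x_{n-1}$. They show that $E_n$ is nonincreasing, and that for every minimizer $x^*$,

$$t_n^2w_n+\tfrac12\|u_n-x^*\|^2\quad\text{is nonincreasing.}\tag{6}$$

For $a>2$ it follows, as in [3], that $n^2E_n\to0$.

**Theorem 2.** *For every $b>2$,*

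$$\lim_{a\to b}\ \limsup_{n\to\infty}\|x_n(a)-x_n(b)\|=0.$$

**Corollary 1.** *The map $a\mapsto x_\infty(a)$ is norm continuous on $(2,\infty)$. The set of $a>2$ for which $x_n(a)$ converges strongly is closed in $(2,\infty)$.*

Indeed, let $\Delta$ be the upper limit in Theorem 2. Then $\|x_\infty(a)-x_\infty(b)\|\le\Delta$, and the values of $\limsup_n\|x_n-x_\infty\|$ at $a$ and $b$ differ by at most $2\Delta$.

The proof compares the two runs through a function of two indices, in the spirit of Kobayashi [11]. One run is kept far ahead of the other, so that its dissipation absorbs the cross terms.

*Proof of Theorem 2.* Let $J\subset(2,\infty)$ be a compact neighbourhood of $b$, let $a\in J$, and choose $\mu>0$ with $2\mu\le1-2/\min J$. Then

$$t_{n-1}^2-t_n^2+t_n=t_n-(t_n+t_{n-1})/a\ge2\mu t_n.$$

For $n\ge3$ we have $2t_{n-1}-1\ge t_n$, and (5) gives

$$t_n^2E_n-t_{n-1}^2E_{n-1}\le t_nw_{n-1}-t_n\delta_{n-1}.$$

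Add $\mu$ times this inequality to (4). With $R_n=t_n^2(w_n+\mu E_n)$ we obtain

$$R_n-R_{n-1}+\tfrac12\|u_n-z\|^2-\tfrac12\|u_{n-1}-z\|^2\le t_n(F(z)-\min F)-\mu t_nE_n.\tag{7}$$

Let primes refer to the parameter $b$, and define

$$V(n,m)=R_n+R'_m+\tfrac12\|u_n-x'_m\|^2+\tfrac12\|u'_m-x_n\|^2-\tfrac12\|x_n-x'_m\|^2.$$

The sum of the last two terms is affine in $x_n$. From $n-1$ to $n$ it changes by

$$-\langle x_n-x_{n-1},u'_m-x'_m\rangle\le t'_m(E_n+E'_m).$$

Thus (7), with $z=x'_m$, gives

$$V(n,m)-V(n-1,m)\le(t_n+t'_m)E'_m+(t'_m-\mu t_n)E_n.\tag{8}$$

The same inequality holds with the two runs exchanged.

Fix an integer $k\ge4\max J/\mu$. Then $k\mu\ge8$, and $t'_m\le\mu t_n/2$ whenever $n\ge km$. Let $m\ge2$ and $N=k(m+1)$. For $km<n\le N$ we have $t_n\ge t_N/2$ and $E_n\ge E_N$. Summing (8) over these $n$, and then using its symmetric form, we find

$$V(N,m)-V(km,m)\le2kt_NE'_m-2t_NE_N,$$

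$$V(N,m+1)-V(N,m)\le t_NE'_m+2t_NE_N.$$

Consequently

$$V(k(m+1),m+1)\le V(km,m)+3k^2(m+1)E'_m.\tag{9}$$

Both runs are bounded. For both, $R_n\to0$, $u_n-x_n\to0$ and $\|x_{km}-x_m\|\le km\sqrt{2E_m}\to0$. Hence $V(km,m)-\frac12\|x_m-x'_m\|^2\to0$, and (9) gives, for every $M\ge2$,

$$\limsup_m\tfrac12\|x_m(a)-x_m(b)\|^2\le V(kM,M)+3k^2\sum_{m\ge M}(m+1)E'_m.$$

The right side is continuous in $a$, and its value at $a=b$ tends to $0$ as $M\to\infty$. ∎

## 3 Arbitrary limits and arbitrary rankings

In this section $g=0$, and $I\subset[2,\infty)$ is a compact interval of positive length. Let $\pi:I\to(0,\infty)$ be continuous and $0<\varepsilon<1$. We say that FISTA *displays $\pi$ with precision $\varepsilon$* if there are an integer $N\ge1/\varepsilon$ and numbers $\lambda>0$, $0<h\le\varepsilon/N$ such that

$$\left|\frac{w_n(a)}{\lambda\pi(a)}-1\right|<\varepsilon,\qquad\left|\frac{(a+2)^2\,\delta_n(a)}{\lambda h^2n^2\,\pi(a)}-1\right|<\varepsilon\tag{10}$$

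for all $a\in I$ and $N\le n\le N/\varepsilon$.

**Theorem 3.** *Let $\mathcal K\ne\{0\}$ be a Hilbert space, $S\subset\mathcal K$ a bounded closed convex set, $\Phi:I\to S$ a continuous map and $0<L\le1$. Identify $\mathcal K$ with the first factor of $\mathcal H=\mathcal K\times\mathbb R^2\times\mathcal K$. There are a convex function $f$ on $\mathcal H$ with $L$-Lipschitz gradient and a point $x_0$ such that:*

1. *the set of minimizers of $f$ is $S$;*
2. *for every $a\in I$, $x_n(a)$ converges strongly to $\Phi(a)$;*
3. *FISTA displays every positive continuous function on $I$ with every precision.*

With Corollary 1, this shows that for $I\subset(2,\infty)$ the possible curves of limits are exactly the continuous ones, up to enlarging the space. A nonempty compact convex set is a continuous image of a Cantor set, hence of $I$ by affine interpolation. This gives a first consequence.

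**Corollary 2.** *Let $S\subset\mathbb R^d$ be nonempty, compact and convex. However short $I$ is, there are a convex function with Lipschitz gradient on $\mathbb R^{2d+2}$, with solution set $S$, and a starting point such that every solution is the limit of FISTA for some $a\in I$.*

**Corollary 3.** *There are a convex function with Lipschitz gradient on $\mathbb R^4$, with a unique minimizer, and a starting point with the following property. For all disjoint closed sets $A,B\subset I$ and all $K\ge2$, there are arbitrarily large $N$ such that*

$$w_n(b)\ge K\sup_{j\ge N}w_j(a)>0,\qquad\delta_n(b)\ge K\delta_n(a)>0$$

*for all $a\in A$, $b\in B$ and $N\le n\le KN$.*

To see this, take $\mathcal K=\mathbb R$, $S=\{0\}$ and $\varepsilon\le1/K$. Let $\pi$ be equal to $1$ on $A$ and to a large constant on $B$, and note that $w_j(a)\le E_N(a)\le2\lambda$ for $a\in A$, $j\ge N$. The supremum shows that these changes of ranking are not due to the usual ripples of FISTA.

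Three observations guide the proof of Theorem 3.

1. In a convex region where $f$ vanishes, the algorithm coasts to rest. A much smaller term added to $f$ is felt only much later, and acts as a fresh start of the equation of Su, Boyd and Candès [15]. Motions can thus be chained, provided each stays in the zero set of the previous terms. Widely separated scales are also used in [14, 16], for a single trajectory.
2. The distance by which a trajectory overshoots a wall reveals $a$.
3. A convex mirror can deflect a planar beam out of its plane by any small angle depending continuously on the ray. No modulus of continuity is needed.

### Chaining motions

Let $\mathcal G$ be the set of convex functions with Lipschitz gradient and minimum value $0$. We write $L(G)$ for the Lipschitz constant of $\nabla G$. Estimates on functions of $a$ are always uniform on $I$.

We shall use the following *finite-time stability*. Suppose that $f,G\in\mathcal G$ vanish at a fixed point $x^*$. Then $\|\nabla G(x)\|\le L(G)\|x-x^*\|$. Hence, for fixed $n$, the quantities $x_n,u_n,w_n,\delta_n$ for $f+G$ tend to those for $f$ as $L(G)\to0$.

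We call $(f,p,\Omega)$ a *rest state* if $f\in\mathcal G$ vanishes on the open convex set $\Omega$ and, for some $N$ and all $a\in I$, both $x_N(a)$ and $p(a):=u_N(a)$ lie in $\Omega$. By (3), $u_n=p$ for $n\ge N$. Since $\sum1/t_n=\infty$, we also have $x_n\to p$.

For $G\in\mathcal G$, consider

$$\ddot X+\frac{a+1}{\tau}\dot X+\nabla G(X)=0,\qquad X(0)=p,\quad\dot X(0)=0,\tag{11}$$

and put $U=X+\tau\dot X/a$. Then

$$\dot X(\tau)=-\int_0^\tau(r/\tau)^{a+1}\nabla G(X(r))\,dr,\qquad\dot U=-\frac\tau a\nabla G(X).\tag{12}$$

By Picard iteration and Gronwall's lemma, the solution is unique and global. It depends continuously on the data on bounded time intervals. Once $X$ and $U$ lie in a convex set where $G=0$, $U$ stays constant and $X$ tends to it along a segment.

Let $\Omega'\subset\Omega$ be open convex sets and $p:I\to\Omega$ be continuous. We say that $G$ *moves* $(p,\Omega)$ to $(q,\Omega')$ if $G=0$ on $\Omega'$ and, for each $a$, the solution starting from $p(a)$ stays in $\Omega$ and eventually satisfies $X\in\Omega'$ and $U=q(a)\in\Omega'$. By compactness, this happens from a time independent of $a$. The property persists under small uniform changes of $p$, with small changes of $q$.

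**Lemma 1.** *Let $(f,p,\Omega)$ be a rest state, and let $G$ move $(p,\Omega)$ to $(q,\Omega')$. For small $h>0$ there is a rest state $(f+h^2G,q_h,\Omega')$, and $q_h\to q$ as $h\to0$. Moreover, if $0<\tau_1<\tau_2$, the iterates for $f+h^2G$ satisfy*

$$h^{-2}w_n-G(X(nh))\to0,\qquad h^{-2}\delta_n-\tfrac12\|\dot X(nh)\|^2\to0,$$

*uniformly for $nh\in[\tau_1,\tau_2]$.*

*Proof.* Take $\tau^*\ge\tau_2$ such that $X\in\Omega'$ and $U=q$ from time $\tau^*$ on. For $nh\le\tau^*+1$, put $X_n=X(nh)$ and $U_n=U(nh)$. By (12), $\dot X/\tau$ and $\ddot X$ are bounded on this interval. Also $ht_n=nh/a+O(h)$. Hence, for some $C>0$ independent of $a,n,h$,

$$\|U_n-U_{n-1}+h^2t_n\nabla G(X_{n-1})\|\le Ch^2,$$

$$\|X_{n-1}+t_n(X_n-X_{n-1})-U_n\|\le Ch,\qquad\|U_{n-1}-X_{n-1}\|\le Cht_n.$$

Let $\varepsilon_n=\max(\|x_n-X_n\|,\ \|u_n-U_n\|+Ch)$. The third estimate gives $\|y_{n-1}-X_{n-1}\|\le2\varepsilon_{n-1}$. The trajectories up to time $\tau^*+1$ form a compact subset of $\Omega$. So there is $r>0$ such that $\varepsilon_{n-1}\le r$ implies $\nabla f(y_{n-1})=0$.

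In that case, (3) and the first two estimates give, with $C'$ independent of $a,n,h$,

$$\|u_n-U_n\|+Ch\le(1+C'h)\varepsilon_{n-1},$$

$$\|x_n-X_n\|\le\max(\varepsilon_{n-1},\ \|u_n-U_n\|+Ch).$$

Therefore $\varepsilon_n\le e^{C'(\tau^*+1)}\varepsilon_M$ for $n\ge M$, provided the right side is at most $r$.

For $M$ large and fixed, $\varepsilon_M$ tends, as $h\to0$, to the distance between $p$ and the $M$-th iterate for $f$. This distance tends to $0$ as $M\to\infty$. Thus $\varepsilon_n\to0$ uniformly for $nh\in[\tau_1,\tau^*+1]$, which gives the rest state. On this range $x_n\in\Omega$, so that $w_n=h^2G(x_n)$. Finally, $x_n-x_{n-1}=a(u_n-x_n)/(n-1)$. ∎

### Straight motions

Let $\varphi\in\mathcal G$ be a function on $\mathbb R$ vanishing on $(-\infty,0]$. Let $s(\tau)$ solve (11) for $\varphi$, from $s_0>0$, and put $u=s+\tau\dot s/a$.

**Lemma 2.** *If $\varphi'(s)/s$ is bounded below by a positive constant on $(0,s_0]$, then $s$ decreases to a limit $-\omega$ with $0<\omega\le s_0$. The following statements hold uniformly for $a\in I$ and $s_0$ in a compact subset of $(0,\bar s]$, where $\bar s>0$ is arbitrary.*

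1. *If $\varphi'(s)=s_+$, then $\omega=m(a)s_0$, where $m:I\to(0,1]$ is continuous. As $\tau\to0$, $s\to s_0$ and $\dot s/\tau\to-s_0/(a+2)$.*
2. *If $\varphi'(s)=\min(s_+/\epsilon,1)$, then $\omega\to2s_0/a$ as $\epsilon\to0$.*
3. *If $\varphi'(s)=\min(s_+,\bar s)^3+\epsilon s_+$, then $\omega\to0$ as $\epsilon\to0$.*

*Proof.* By (12), $\tau^{a+1}\dot s$ is negative and nonincreasing. Suppose that $s$ stays positive. Integrating from $\tau$ to $\infty$ gives $s(\tau)\ge c\tau^{-a}$ for $\tau\ge1$. But (12) also gives $\dot s\le-c'\tau s$, with $c,c'>0$, a contradiction. So $s$ crosses $0$ with negative speed, after which $u$ is a negative constant $-\omega$.

The energy $\mathcal E=\tau^2\varphi(s)/a^2+u^2/2$ has derivative $\frac\tau a\big(\frac2a\varphi(s)-s\varphi'(s)\big)\le0$. Hence $\omega\le s_0$.

Statement 1 follows from homogeneity and (12).

In case 2, until $s$ reaches $\epsilon$ we have

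$$s=s_0-\frac{\tau^2}{2(a+2)},\qquad u=s_0-\frac{\tau^2}{2a}.$$

Crossing $[0,\epsilon]$ then takes a time $O(\epsilon)$ and changes $u$ by $O(\epsilon)$.

In case 3, first take $\epsilon=0$. While $s>0$, we have Pohozaev's identity

$$\frac{d}{d\tau}\Big[\tau^{a+2}\Big(\frac{\dot s^2}2+\frac{s^4}4\Big)+\frac a2\tau^{a+1}s\dot s\Big]=\frac{2-a}4\,\tau^{a+1}s^4\le0.$$

The bracket is therefore nonpositive. It would be positive at a first zero of $s$, so $s$ never vanishes. Nonpositivity of the bracket reads $\mathcal E\le us/2$, whence

$$\frac{\tau^2s^4}{4a^2}\le\mathcal E\le\frac{s^2}2.$$

Thus $\mathcal E(\tau)\le a^2/\tau^2$. For $\epsilon>0$ we have $\omega^2/2\le\mathcal E(\tau)$. We conclude by letting $\epsilon\to0$ and then $\tau\to\infty$. ∎

We apply this lemma to $G=\varphi(\operatorname{dist}(\cdot,Q))\in\mathcal G$, with $Q$ closed and convex. Suppose that $s_0=\operatorname{dist}(p,Q)>0$ on $I$, and put $\nu=(p-\Pi_Qp)/s_0$. Suppose also that $q=\Pi_Qp-\omega\nu$ takes its values in an open convex set $\Omega'\subset\Omega\cap Q$. Then $X=\Pi_Qp+s(\tau)\nu$ solves (11), and $G$ moves $(p,\Omega)$ to $(q,\Omega')$.

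### The mirror

Let $\mathcal C=\mathbb R^2\times\mathcal K$, with points $c=(\xi,\zeta)$. In the plane $\mathbb R^2\subset\mathcal C$, take $e=(1,0)$ and $d=(\frac45,\frac35)$. Both belong to the open cone

$$\Gamma=\{c\in\mathcal C:\ \langle c,e\rangle>\|c\|/\sqrt2\}.$$

**Lemma 3.** *There are $\epsilon_0,\kappa\in(0,\frac12)$ and an open convex subset $D_1$ of*

$$D_0=\{c\in\Gamma:\ \|c\|<5,\ \langle c,e\rangle>\epsilon_0\},$$

*containing $B(4e,\kappa)$, with the following property. Let $p_0(a)=\epsilon_0(1+2/a)e$. For every continuous $\zeta:I\to\mathcal K$ with $\|\zeta\|\le\kappa$, there is a continuous $\xi:I\to\mathbb R^2$ such that:*

1. *$(\xi(a),\zeta')\in D_1\cap(4e-\Gamma)$ whenever $a\in I$ and $\|\zeta'\|\le\kappa$;*
2. *there are functions in $\mathcal G$ which move $(p_0,D_0)$ to $(\tilde q,D_1)$, with $\tilde q$ arbitrarily close to $(\xi,\zeta)$.*

*Proof. The geometry.* Let

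$$m_0=\tfrac12\min_I m,\qquad P_0=(1+m_0)d,\qquad\nu_0=\frac{d-e}{\|d-e\|}.$$

The reflection in $\nu_0^\perp$ sends $d$ to $e$, and $\langle\nu_0,d\rangle>0>\langle\nu_0,e\rangle$. So the points $0$ and $4e$ and the segment $\Sigma=P_0+[m_0,1]e$ lie in the half-plane $\langle\nu_0,\cdot-P_0\rangle<0$. They are therefore inside a disc whose boundary passes through $P_0$ with outer normal $\nu_0$. Let $\xi_*$ be its centre and $\varrho$ its radius, and set

$$D_1=\{c=(\xi,\zeta)\in D_0:\ \|\xi-\xi_*\|+\|\zeta\|<\varrho,\ \langle c,d\rangle>1\}.$$

The points of $\Sigma$ have first coordinate at most $2.2$ and second coordinate in $[0,0.9]$, so $\Sigma\subset4e-\Gamma$. Hence there is $r\in(0,1)$, independent of $\epsilon_0<\frac12$, such that $B(4e,r)\subset D_1$ and $\Sigma+B(0,r)\subset D_1\cap(4e-\Gamma)$.

For small $\epsilon_0$, the half-line $p_0(a)+\mathbb R_+d$ leaves the disc at a point $P(a)$, with outer unit normal $\nu(a)$. The map $P$ is continuous and injective. Under the potential $G_0(c)=\frac12(1-\langle c,d\rangle)_+^2$, the trajectory follows this half-line and tends to a point $P(a)+\ell(a)d$. As $\epsilon_0\to0$,

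$$P\to P_0,\qquad\nu\to\nu_0,\qquad\ell\to m-m_0\in[m_0,1].$$

For a continuous $\phi:I\to\mathcal K$, define the tilted normal $\tilde\nu=(\nu,-\phi)$ and the reflected end point

$$q=P+\ell\Big(d-\frac{2\langle d,\nu\rangle}{1+\|\phi\|^2}\,\tilde\nu\Big).\tag{13}$$

Fix $\epsilon_0$ and $\epsilon_1<1$ so small that $P\in D_0$, $\langle P,d\rangle>1$, $\ell>0$, $\langle d,\nu\rangle>0$, and $\operatorname{dist}(q,\Sigma)<r/2$ whenever $\|\phi\|\le\epsilon_1$.

The $\mathcal K$-component of $q$ is $2\ell\langle d,\nu\rangle\,\phi/(1+\|\phi\|^2)$. The map $\phi\mapsto\phi/(1+\|\phi\|^2)$ is a homeomorphism from $B(0,\epsilon_1)$ onto a ball centred at $0$. So there is $\kappa<r/2$ such that every continuous $\zeta$ with $\|\zeta\|\le\kappa$ is obtained from a continuous $\phi$ with $\|\phi\|\le\epsilon_1$. We write $q=(\xi,\zeta)$, and property 1 follows.

*The reflection.* We realize (13) by the classical penalization of an elastic shock (see [2]). Let

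$$W=\{c:\ \langle\tilde\nu(b),c-P(b)\rangle\le0\ \text{ for all }b\in I\},\qquad G_M=G_0+\frac{M^2}2\operatorname{dist}(\cdot,W)^2.$$

Since $\|\phi\|\le1$, $W$ contains the disc and $D_1$. The trajectory for $G_M$ is thus the one for $G_0$ until the time $\tau_a$ at which it reaches $P(a)$. This time is continuous in $a$, and the velocity there is $v_ad$ with $v_a=a\ell(a)/\tau_a$. Afterwards the speed is at most $v_a$, because $\frac12\|\dot X\|^2+G_M(X)$ is nonincreasing.

Put $Y(\vartheta)=M\big(X(\tau_a+\vartheta/M)-P(a)\big)$ and $W_M=M(W-P(a))$. As $G_0$ vanishes near $P(a)$, for large $M$ we have on $[0,4]$

$$Y''+\frac{a+1}{M\tau_a+\vartheta}Y'+Y-\Pi_{W_M}Y=0,\qquad Y(0)=0,\quad Y'(0)=v_ad.$$

Since the points $P(b)$ lie on a circle,

$$W_M=\Big\{Y:\ \langle\tilde\nu(b),Y\rangle\le\frac M{2\varrho}\|P(a)-P(b)\|^2\ \text{ for all }b\in I\Big\}.$$

In particular $W_M\subset H_a:=\{Y:\langle\tilde\nu(a),Y\rangle\le0\}$. Conversely, given $R,\eta>0$, for large $M$ and all $a$,

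$$\|Y\|\le R\ \text{ and }\ \langle\tilde\nu(a),Y\rangle\le-\eta\quad\Longrightarrow\quad Y\in W_M.\tag{14}$$

Indeed, the constraints with $\|\tilde\nu(b)-\tilde\nu(a)\|\le\eta/R$ hold. For the others, $\|P(a)-P(b)\|$ is bounded away from $0$, by compactness and injectivity. It follows that, uniformly on bounded sets,

$$\|\Pi_{W_M}Y-\Pi_{H_a}Y\|^2\le\operatorname{dist}(Y,W_M)^2-\operatorname{dist}(Y,H_a)^2\to0.$$

By Gronwall's lemma, $Y$ converges in $C^1([0,4])$ to the solution of $Y''+Y-\Pi_{H_a}Y=0$ with the same initial data. The tangential velocity of this solution is constant. Its normal component is a positive multiple of $\sin\vartheta$ for one half-period, after which it moves into $H_a$ with the reflected velocity.

Thus, at $\vartheta=4$, we have $X\in W$ by (14), while $X\to P(a)$ and $U\to q(a)\in D_1$ as $M\to\infty$. For large $M$, both points lie in the convex set $W\cap D_0\cap\{\langle c,d\rangle>1\}$, where $G_M=0$. So $X$ then coasts to $U$, and the whole trajectory stays in $D_0$. This proves property 2. ∎

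### One round of the construction

We write the points of $\mathcal H=\mathcal K\times\mathcal C$ as $(z,c)$. Let $Z\subset B(0,1)\subset\mathcal K$ be open and convex, $\bar c\in\mathbb Re$ and $0<\sigma\le1$. A rest state $(f,(z,c),\Omega)$ is *ready for* $(Z,\bar c,\sigma)$ if

$$Z\times B(\bar c,5\sigma)\subset\Omega,\qquad z(I)\subset Z,\qquad c(I)\subset\bar c-\Gamma.$$

**Lemma 4.** *Consider such a state. Let $\psi:I\to\mathcal K$ be continuous, with $0<\|\psi\|\le\kappa^2\sigma^2/32$ and $(z+\psi)(I)\subset Z$. For every $\eta\in(0,1)$ there are $G\in\mathcal G$ with $L(G)\le\eta$ and a rest state $(f+G,(z',c'),\Omega')$ such that:*

1. *this state is ready for $(Z,\ \bar c+4\sigma e,\ \kappa\sigma/20)$;*
2. *$\|z'-z-\psi\|<\eta$;*
3. *FISTA for $f+G$ displays $\|\psi\|^2/(1+m)^2$ with precision $\eta$;*
4. *the zeros of $G$ lie in the closure of $Z\times B(\bar c,5\sigma)$.*

*Proof.* We may assume $\bar c=0$. Put

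$$\theta=\frac{\kappa\sigma}4,\qquad s=\frac{(1+\theta^2)\|\psi\|}{(1+m)\theta},\qquad\zeta=\theta z+(2\theta+s)\frac\psi{\|\psi\|}.$$

Then $0<s\le\theta$, and $\zeta$ is continuous with $\|\zeta\|\le4\theta=\kappa\sigma$. We use four motions. The first three potentials do not depend on the first variable, and leave it unchanged.

*(i) Gathering the runs.* Use Lemma 2.3 with $Q=\mathcal K\times\overline\Gamma$. The cone $\overline\Gamma$ is self-dual, so each $c(a)\in-\Gamma$ projects on its vertex. The trajectory crosses the vertex and stops in $\Gamma$, as close to the vertex as we wish. The new set is $\Omega_1=Z\times(\Gamma\cap B(0,5\sigma))$.

*(ii) Reading the parameter.* Use Lemma 2.2 with $Q=\{\langle c,e\rangle\ge\sigma\epsilon_0\}$. Positions in $\Omega_1$ close enough to $(z,0)$ move in the direction $e$, and end as close as we wish to $(z,\sigma p_0)$. The new set is $\Omega_2=Z\times\sigma D_0$.

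*(iii) Reflecting.* Use Lemma 3 for $\zeta/\sigma$, with the potential $\sigma^2G_M(c/\sigma)$. Positions close enough to $(z,\sigma p_0)$ end as close as we wish to $p_3:=(z,\sigma\xi,\zeta)$. The new set is $\Omega_3=Z\times\sigma D_1$.

*(iv) Moving $z$.* Use Lemma 2.1 with

$$Q=\{(\hat z,\hat\xi,\hat\zeta)\in\mathcal H:\ \|\hat\zeta-\theta\hat z\|\le2\theta\}.$$

We have

$$p_3-\Pi_Qp_3=\frac{s}{(1+\theta^2)\|\psi\|}(-\theta\psi,\,0,\,\psi),\qquad\operatorname{dist}(p_3,Q)=\frac{\sqrt{1+\theta^2}}{\theta}\,\frac{\|\psi\|}{1+m}.\tag{15}$$

The end point is therefore

$$p_3-(1+m)(p_3-\Pi_Qp_3)=(z+\psi,\ \sigma\xi,\ \zeta-\psi/\theta).$$

At this point $\|\hat\zeta-\theta\hat z\|=2\theta-ms<2\theta$ and $\|\hat\zeta\|\le\kappa\sigma$. By Lemma 3.1, it belongs to $\Omega':=\Omega_3\cap\operatorname{int}Q$, and its $\mathcal C$-component lies in $4\sigma e-\Gamma$. Moreover $\Omega'\supset Z\times B(4\sigma e,\theta)$. These are the conditions in property 1, and they persist for nearby end points.

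We choose the four potentials in reverse order, each accurate enough for the next motion. We then apply Lemma 1 four times in the direct order, with small enough values of $h$. This gives properties 1 and 2, and the sum $G$ of the four added terms satisfies $L(G)<\eta$.

For property 3, let $s_0$ be the actual distance to $Q$ at the start of motion (iv). Its ratio to the distance in (15) can be made as close to $1$ as we wish. By Lemma 2.1, as $\tau\to0$,

$$\tfrac12\operatorname{dist}(X,Q)^2\sim\tfrac12s_0^2,\qquad\tfrac12\|\dot X\|^2\sim\tfrac12s_0^2\,\frac{\tau^2}{(a+2)^2}.$$

In the last application of Lemma 1, take $\tau_2\le1$ small, $\tau_1=\eta\tau_2/2$, and then $h$ small. With $N=\lceil\tau_1/h\rceil$, we obtain (10).

Finally, add to $G$ a small positive multiple of $\operatorname{dist}(\cdot,\Omega')^2$. This gives property 4, and preserves the others by finite-time stability. ∎

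*Proof of Theorem 3.* Put

$$\sigma_k=(\kappa/20)^k,\qquad\beta_k=\kappa^2\sigma_k^2/32,\qquad\bar c_k=-4\sum_{j\ge k}\sigma_j\,e.$$

Then $\bar c_{k+1}=\bar c_k+4\sigma_ke$ and $\|\bar c_k\|<5\sigma_k$. Replacing $f$ by $\lambda^2f(\cdot/\lambda)$ and $x_0$ by $\lambda x_0$ multiplies the iterates by $\lambda$ and preserves $L$. So we may assume $S\subset B(0,\beta_0/8)$. Let $Z_0=B(0,1)$ and $Z_k=S+B(0,\beta_k)$ for $k\ge1$.

Choose positive continuous functions $\pi_k$, $k\ge1$, such that every positive continuous function on $I$ is the uniform limit of a subsequence. Let $b_k$ be a positive constant multiple of $(1+m)\sqrt{\pi_k}$. Choose the constants successively so that

$$b_k\le\beta_k/4,\qquad b_{k+1}\le r_k:=\frac{\min_Ib_k}{k+4}.$$

Fix a unit vector $v\in\mathcal K$, and put $z_0=-\beta_0v/2$ and $x_0=(z_0,\bar c_0-e)$.

We construct rest states $(f_k,p_k,\Omega_k)$, ready for $(Z_k,\bar c_k,\sigma_k)$. The first component $z_k$ of $p_k$ will satisfy

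$$\|z_k-(\Phi-b_kv)\|\le r_k\qquad(k\ge1).\tag{16}$$

We start from $(0,x_0,\mathcal H)$. Given the $k$-th state, let $\psi_k=\Phi-b_{k+1}v-z_k$. Then $\beta_0/4\le\|\psi_0\|\le\beta_0$, and for $k\ge1$

$$\Big|\frac{\|\psi_k\|}{b_k}-1\Big|\le\frac2{k+4}.\tag{17}$$

In all cases $0<\|\psi_k\|\le\beta_k$, and $z_k+\psi_k$ takes its values in $Z_k$. Apply Lemma 4 with some $\eta_k\le\min(r_{k+1},2^{-k-1}L)$, and put $f_{k+1}=f_k+G_k$. Then (16) holds at rank $k+1$. Hence $z_{k+1}(I)\subset Z_{k+1}\subset Z_k$, and the new state is ready for $(Z_{k+1},\bar c_{k+1},\sigma_{k+1})$. In particular $f_{k+1}$ vanishes on $S$.

Let $N_k$ be a time from which $u_n=p_{k+1}$ and $w_n=0$ for $f_{k+1}$. By finite-time stability, there is $\eta_k^*>0$ with the following property. Adding to $f_{k+1}$ any $G\in\mathcal G$ which vanishes on $S$ and has $L(G)\le\eta_k^*$ preserves the display obtained in this round, and ensures

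$$t_{N_k}^2w_{N_k}+\|u_{N_k}-p_{k+1}\|\le2^{-k}.\tag{18}$$

We require $\eta_j\le2^{k-j}\eta_k^*$ in all the later rounds $j>k$.

The function $f=\sum_kG_k$ is convex, has an $L$-Lipschitz gradient, and vanishes on $S$. By Lemma 4.4 it has no other zero, which is statement 1.

By (16) and Lemma 4.4, $p_k\to(\Phi,0)$. Thus (18) and (6), applied to the minimizer $\Phi(a)$, show that $u_n(a)\to\Phi(a)$. By (3), $x_n(a)$ has the same limit, which is statement 2.

Finally, by (17), FISTA for $f$ displays $\pi_k$ with a precision tending to $0$. Statement 3 follows from the choice of the $\pi_k$. ∎

## 4 The parameters giving strong convergence

In the example of Section 3, the ranking changes forever. In infinite dimension we now make the advantage permanent, and give it to any closed set of parameters.

**Theorem 4.** *Let $A\subset[2,\infty)$ be closed, and let $(\varepsilon_n)$ be positive and nonincreasing with $\sum n\varepsilon_n<\infty$. There are a problem (1) on an infinite-dimensional Hilbert space, with $L\le1$ and unique minimizer $0$, and a starting point such that:*

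1. *if $a\in A$, then $x_n(a)=0$ for all $n\ge3$;*
2. *if $a\in[2,\infty)\setminus A$, there is $c_a>0$ such that, for all large $n$,*

$$\|x_n(a)\|\ge c_a,\qquad w_n(a)\ge c_a\varepsilon_n,\qquad\delta_n(a)\ge c_a\varepsilon_n.$$

With Corollary 1, the sets of parameters $a>2$ giving strong convergence are therefore exactly the closed subsets of $(2,\infty)$. By Theorem 1, the condition $\sum n\varepsilon_n<\infty$ is necessary as soon as $A$ omits some $a>2$.

The failure of strong convergence comes from the following example. Our part is to switch it on or off according to $a$.

**Theorem 5** ([6, Corollary 4.3 and Remark 5.4]). *There are a Hilbert space $\mathcal K_1$, closed convex cones $K,K'\subset\mathcal K_1$ with $K\cap K'=\{0\}$, and a point $\bar z^1$ with the following property. Let $T_1=\frac12(\Pi_K+\Pi_{K'})$. For any numbers $\beta_n\ge0$, the sequence*

$$z_0=\bar z^1,\qquad z_1=T_1z_0,\qquad z_{n+1}=T_1(z_n+\beta_n(z_n-z_{n-1}))$$

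*satisfies $\inf_n\|z_n\|>0$.*

*Proof of Theorem 4.* An average of proximal maps is a proximal map [12]. So $T_1=\operatorname{Prox}_{g_1}$ for some proper l.s.c. convex $g_1\ge0$ vanishing exactly on $\operatorname{Fix}T_1=\{0\}$. Following the idea of [14], we add a diagonal quadratic with small eigenvalues. On $\mathcal K=\mathcal K_1\times\ell^2$, let

$$g_0(z^1,z^2)=g_1(z^1)+\tfrac12\sum_{k\ge1}\lambda_k(z^2_k)^2,\qquad\lambda_k=\frac1{4k^2}.$$

The map $T_0=\operatorname{Prox}_{g_0}$ is positively homogeneous. Let $\bar z=(\bar z^1,\bar z^2)$, where $\bar z^2_k=(1+\lambda_k)\sqrt{k\,\varepsilon_{\lceil k/2\rceil}}$ is square summable.

*The switch.* On $\mathcal H=\mathbb R\times\mathcal K$, take $g(\xi,z)=\xi+g_0(z)$ if $\xi\ge0$, and $g=+\infty$ otherwise. Then $\operatorname{Prox}_g(\xi,z)=((\xi-1)_+,T_0z)$. Put $\epsilon=10^{-3}$ and

$$\xi_0=2.9,\qquad\xi_{j+1}=\xi_j-1-\epsilon(\xi_j-\tfrac12)\quad(j=0,1),\qquad\rho(a)=\xi_2-\frac{\xi_1-\xi_2}{a+2}.$$

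Then $\xi_1>1$, and $\rho$ is a homeomorphism from $[2,\infty)$ onto $[\rho(2),\xi_2)\subset[0.64,0.9]$. Choose a smooth $\chi\ge0$, compactly supported in $(0.6,1)$, whose zeros in $[\rho(2),\xi_2]$ form the closed set $\rho(A)\cup\{\xi_2\}$.

Let $W$ be the set of points at distance at most $\frac12$ from the half-line $(-\infty,0]\times\{0\}$, and define

$$f(\xi,z)=\frac\epsilon2\operatorname{dist}((\xi,z),W)^2-\epsilon'\chi(\xi)\langle\bar z,z\rangle e^{-\|z\|^2}.$$

On $\{\xi>0.6\}$ the Hessian of the first term is at least $\epsilon/6$. For small $\epsilon'>0$, $f$ is therefore convex, with $L\le1$. It vanishes on $W$, hence is nonnegative, and $0$ is the only minimizer of $F$. We also require $\epsilon'\|\chi\|_\infty\|\bar z\|\le\frac14$.

Start from $x_0=(\xi_0,0)$. Then $x_1=(\xi_1,0)$, $x_2=(\xi_2,0)$ and $y_2=(\rho(a),0)$, so that

$$x_3=(0,T_0\zeta),\qquad\zeta:=\epsilon'\chi(\rho(a))\,\bar z.$$

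We claim that $x_n=(0,z_n)$ for $n\ge3$, where

$$z_2=0,\qquad z_3=T_0\zeta,\qquad z_{n+1}=T_0(z_n+\alpha_n(z_n-z_{n-1})).\tag{19}$$

Indeed, the proximal inequality gives $g_0(z_3)+\frac12\|z_3\|^2\le\frac12\|\zeta\|^2$. Apply (6) to (19) from $n=3$ on. Its auxiliary points $u_n$ have norm at most $t_3\|\zeta\|\le\frac12$. By convexity, so do its iterates and extrapolated points. By induction, $y_n\in W$ and $\nabla f(y_n)=0$ for $n\ge3$, which proves the claim. If $a\in A$, then $\zeta=0$, and statement 1 follows.

*No strong convergence.* Let $a\notin A$, so that $\zeta$ is a positive multiple of $\bar z$. Define

$$\theta_2=0,\qquad\theta_3=1,\qquad\theta_{n+1}=\theta_n+\alpha_n(\theta_n-\theta_{n-1}).$$

This sequence increases to $t_3\le2$, and $\theta_n-\theta_{n-1}=\prod_{j=3}^{n-1}\alpha_j=O(n^{-3})$. Put $\hat z_2=\zeta$ and $\hat z_n=z_n/\theta_n$ for $n\ge3$. By homogeneity,

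$$\hat z_{n+1}=T_0(\hat z_n+\beta_n(\hat z_n-\hat z_{n-1})),\qquad\beta_n=\alpha_n\theta_{n-1}/\theta_{n+1}\ge0.$$

Theorem 5, applied to the $\mathcal K_1$-component, gives $\inf_{n\ge3}\|z_n\|>0$.

*The rates.* The $k$-th coordinate of $z_n$ in $\ell^2$ is $s_n\sqrt{k\,\varepsilon_{\lceil k/2\rceil}}$, up to a positive factor depending only on $a$. Here $s_2=0$, $s_3=1$ and

$$(1+\lambda_k)s_{j+1}=s_j+\alpha_j(s_j-s_{j-1}).$$

Let $v_j=(\theta_j-\theta_{j-1})-(s_j-s_{j-1})$. Then $v_3=0$, $v_{j+1}=\alpha_jv_j+\lambda_ks_{j+1}$, and $s_j=\theta_j-\sum_{i=3}^jv_i$. We claim that, for $3\le j\le k$,

$$\tfrac12\le s_j\le2,\qquad\frac{\lambda_k(j-3)}{2(a+2)}\le v_j\le2\lambda_k(j-3).$$

Assume these bounds up to some $j<k$. Since $v_j<\frac12$, we have $s_{j+1}>0$, hence $v_{j+1}\ge0$ and $s_{j+1}\le2$. This gives the upper bound on $v_{j+1}$, and then $s_{j+1}\ge1-\lambda_kk^2\ge\frac12$. The lower bound on $v_{j+1}$ follows from $(j-3)(1-\alpha_j)\le a+1$.

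For $n\le k\le2n$ we have $\lambda_k\ge1/(16n^2)$ and $k\,\varepsilon_{\lceil k/2\rceil}\ge n\varepsilon_n$. For large $n$, the claim gives $s_n\ge\frac12$ and $|s_n-s_{n-1}|\ge c/n$, with $c>0$ depending only on $a$. Summing over these $n+1$ coordinates yields the bounds on $w_n$ and $\delta_n$. ∎
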